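# Stable Blockchain Sharding at Distance-Independent Rates without State Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A transaction in a sharded blockchain commits only if a condition holds at every shard it accesses. When those shards are up to $d$ rounds away, known stable schedulers either wait for votes, which divides the injection rate by $d$, or copy account states to a leader. We show that both costs can be avoided.

Consider $s$ synchronous shards, arbitrary deterministic conditions, and transactions that access at most $k$ shards, and let $\kappa=\min\{k,\lceil\sqrt s\rceil\}$. An oblivious adversary injects transactions with rate $\rho$ and burstiness $b$. We give a randomized scheduler whose message sizes do not depend on the size of the state. It is stable for every $\rho<1$ if shards may append a transaction in different rounds, and for $\rho\le c/(\kappa\log^2 s)$, with $c$ a constant, if they must append it in the same round. Its latency is $\tilde O(\kappa^8d^3+\kappa b)$, with exponential tails. Local computation is not charged, and this scheduler uses exponentially much of it. Under the first append rule, a polynomial-time variant has latency $\tilde O(sd^2+b)$.

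We also prove that, for general conditions, a superlinear latency is unavoidable at constant rates. For two shards with bandwidth $B$, every scheduler with latency $L$ satisfies $L\log(2BL)=\Omega(\rho d^2)$. If the serial order is chosen without looking at the state, then $2BL\ge 2^{\Omega(\rho d)}$.

## 1 Introduction

Sharding splits the accounts of a blockchain among groups of nodes, called shards, which work in parallel. A transaction has one subtransaction for each shard it accesses, consisting of a condition and an action [14]. It commits if all its conditions hold and aborts otherwise. Hence a shard does not know its own next state until it has heard from other shards.

Adhikari, Busch and Kowalski [1] analyzed such systems in the framework of adversarial queuing theory [8]. They proved that the stable injection rate is $O(1/\kappa)$ when conflicting transactions must commit in different rounds. For transactions that reach distance $d$, their scheduler is stable at rate $\Omega(1/(d\kappa\log^2 s))$. The factor $d$ arises because each group of non-conflicting transactions waits for a round trip of votes.

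Later work removes this factor by having a leader fetch the account states and evaluate the conditions itself [2, 3]. That is cheap when a condition reads one balance. When conditions read large contract storage, it gives up the separation of state that sharding is meant to provide. This leaves a basic question: *if the state stays where it is, must throughput fall with distance?*

We show that it need not. The scheduler guesses that a random sequence of transactions will all commit. Either the guess holds for a long prefix, or the first failure tends to occur in a state where many pending transactions fail too. Those can all be serialized at that point and correctly aborted. In both cases one round trip settles many transactions.

With many shards this argument is not enough. Some shard fails almost immediately, and stopping everyone there wastes the round trip. Stopping only that shard changes the histories of its neighbors, which can make them fail in turn. Our main technical result controls these cascades for arbitrary conditions and access patterns.

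**Contributions.** The upper bounds assume synchronous shards, known parameters, free local computation and an oblivious adversary. Latency is defined by a tail bound in Section 3.

- *Latency Limits (Theorem 1).* For two shards and conditions that may read a state of size polynomial in $B$ and $L$, every scheduler has $L\log(2BL)=\Omega(\rho d^2)$. If the serial order does not depend on the state, polynomial latency and bandwidth force $\rho=O(\log d/d)$. Thus the factor $d$ in [1] is inherent, up to a logarithm, in ordering first and voting afterwards.
- *Basic Batch Procedure (Theorem 2).* Any $N$ transactions can be settled in $O(\sqrt N)$ expected round trips.
- *Scalable Batch Procedure (Theorem 3).* If each shard is accessed by at most $m$ transactions, with $m$ at least $\kappa^2$ times a polylogarithmic factor, then $\tilde O(\kappa^{8/3}m^{2/3})$ expected round trips suffice. Coloring and voting takes a number linear in $m$. This procedure uses exponential local computation.
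- *Fully Distributed Scheduler (Theorem 4).* With simultaneous appends we obtain the rate of [1] without the factor $d$. With independent appends we obtain every rate below $1$. The latency is cubic in $d$, up to logarithms. For constant $s$, $\rho$ and $b$, independent appends and polynomial bandwidth, the best latency lies between $\Omega(d^2/\log d)$ and $O(d^2)$.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bounds. Sections 5 and 6 give the two batch procedures, and Section 7 turns them into a stable scheduler. Section 8 discusses what remains open.

## 2 Related Work

The closest results are [1, 2, 3]. The multi-leader scheduler of [2] is stable at rate $\Omega(1/(\kappa\log D\log s))$, where $D$ is the network diameter, and its leaders collect account states. In [3], schedulers are called stateless or stateful according to whether leaders collect states. The competitive ratios obtained there contain a factor $d$ only in the stateless case. These schedulers are deterministic and have lower latency than ours.

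The round-trip limit on the throughput of conflicting transactions is a familiar observation in databases [5]. Impossibility results such as [10] concern the latency of individual transactions. Calvin [19] fixes the serial order before execution, and Block-STM [11] speculates within a preset order. GridSMR [9] executes speculatively across shards before agreement. We know of no earlier worst-case stability guarantee that is independent of both the distance and the size of the state.

Several of our tools come from elsewhere. Algorithm 1 adapts the $O(\sqrt N)$-round algorithm of Karp, Upfal and Wigderson [15] for maximal independent sets, whose monotonicity assumption turns out to be unnecessary here. The repeated re-evaluation in Section 6 is in the spirit of [11], and counting time-ordered dependency chains is standard for random greedy algorithms [7, 17].

Our lower bounds are related to pointer chasing [18]. They use the density-restoring method of Göös, Pitassi and Watson [12], which Mao, Yang and Zhang [16] applied to that problem. In our setting the players may choose among exponentially many valid paths, and their inputs have only limited independence.

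## 3 Technical Preliminaries

**Shards and Communication.** There are $s\ge2$ shards. As in [1], internal consensus lets each shard act as one reliable process. We also let it toss coins. Time proceeds in synchronous rounds. Distances between shards form an integer metric, and a message takes as many rounds as the distance it travels. A scheduler has *bandwidth* $B$ if each shard sends each other shard at most $B$ bits per round, not counting the initial delivery of subtransactions. Local computation is free, including the evaluation of conditions on tentative states.

**Transactions and Conditions.** A transaction is injected at its home shard. It has at most $k\le s$ *destinations*, each within distance $d$ of the home shard, which delivers the subtransactions to them. We write $\kappa=\min\{k,\lceil\sqrt s\rceil\}$.

The state of a shard is determined by its initial state and the sequence $h$ of subtransactions committed there. After $h$, the shard either *accepts* or *refuses* a transaction. This is an arbitrary deterministic rule, and only that shard can evaluate it.

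Every execution must be serializable. That is, there is one total order in which each transaction commits if and only if all its destinations accept it after the earlier commits, and the local chains follow this order. In particular, a scheduler may not abort a transaction because of contention.

**Appending.** A shard appends at most one subtransaction per round. We consider two rules.

- With *lock-step appends*, all subtransactions of a transaction are appended in the same round. The $O(1/\kappa)$ bound of [1] applies to this rule.
- With *independent appends*, they may be appended in different rounds.

A transaction is *finished* when all its destinations know the outcome and, if it commits, have appended it. Its *delay* is the time from injection until then.

**Adversarial Model.** In any $t$ consecutive rounds, at most $\rho t+b$ injected transactions have a given shard as a destination. Here $0<\rho\le1$ and $b\ge1$. The adversary is oblivious: it fixes the initial states and the injections before any coins are tossed. Our schedulers know $s,k,d,b$ and the metric.

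**Performance Metrics.** A scheduler has *latency* $L$ if, for every interval of $L$ rounds and every integer $x\ge1$,
$$\Pr[\text{some transaction injected in the interval has delay}>xL]\le2^{-x}.$$
It is *stable* if it has finite latency. Summing over past intervals shows that each shard then has $O(L+b)$ unfinished transactions in expectation, at every round. The notation $\tilde O$ hides factors polylogarithmic in $s$, $d$, $m$ and $1/(1-\rho)$.

**Batches.** A *batch of congestion $m$* is a set of transactions in which each shard is a destination at most $m$ times. A leader *resolves* the batch by fixing a serial order and the outcomes. Transactions not yet resolved are *pending*. Decisions are tentative until the whole batch is resolved, and the *current state* of a shard includes the tentative commits.

An *exchange* is one message from the leader to each shard, followed by a reply. The *depth* of a resolution is the length of the longest sequence of committed transactions that increases in the serial order and in which consecutive members share a destination. A resolution of depth $W$ can be appended in lock-step in $W$ rounds.

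## 4 Lower Bounds on Latency

We first show that two players who must both approve every step of a path can extend it by only one step per message.

Fix a finite rooted tree and a finite set $\Sigma$. Every non-root node $u$ has a *test* $\Gamma_u\subseteq\Sigma$ with $|\Gamma_u|\le p|\Sigma|$. Two players have independent random inputs, each of which assigns a *label* in $\Sigma$ to every internal node. The root is *open*. Any other node $u$ is open if its parent is open and both labels of the parent lie in $\Gamma_u$.

**Lemma 1.** *Suppose the players run a deterministic protocol with $R$ steps of simultaneous fixed-length messages, each player sending at most $M\ge R$ bits in total. Player 1 then names a node. Let $n=100M$ and $p=1/(400n)$, and suppose that any $n$ labels of one player are independent and uniform. Then the named node is open and has depth greater than $R$ with probability at most $1/10$.*

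*Proof.* We extend the protocol so that the players disclose some labels. For one player, let $X$ be the set of its inputs consistent with the transcript so far, and let $F$ be the set of nodes it has disclosed. After each of its messages, the player repeats the following while possible. If $|F|<n$ and some pair $(u,z)$ with $u\notin F$ satisfies
$$\Pr[\text{the label of }u\text{ is }z\mid X]>8/|\Sigma|,$$
it takes the first such pair and says whether the label of $u$ is $z$. If the answer is yes, it adds $u$ to $F$. No pair is used twice, so this ends. Conditioned on the extended transcript, the two inputs remain independent.

*Few nodes are disclosed.* The final value of $\log_2(1/\Pr[X])$ is a sum over everything the player said, each item contributing the logarithm of its inverse conditional probability.

- The original messages contribute at most $M$ in expectation.
- Each yes contributes less than $\log_2|\Sigma|-3$.
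- A run of consecutive no answers follows a predetermined list of questions. Its conditional probability therefore drops to $y$ or less with probability at most $y$, so it contributes at most $\log_2e<3/2$ in expectation. At most $R+|F|$ runs are started.

The set $X$ fixes $|F|\le n$ labels, so the sum is at least $|F|\log_2|\Sigma|$. Hence
$$3\,\mathbb E|F|\le M+\tfrac32(R+\mathbb E|F|),$$
and $\mathbb E|F|\le2M$. Each player thus reaches $|F|=n$ with probability at most $1/50$.

*Disclosed open nodes are shallow.* Regard the named node as disclosed by player 1 in step $R+1$. Call a non-root node $u$ disclosed in step $i$ *lucky* if the following hold for the other player: before step $i$ it had disclosed fewer than $n$ nodes, it had not disclosed the parent of $u$, and its label of that parent lies in $\Gamma_u$.

Condition on the transcript before step $i$ and on the input of the disclosing player. This determines the nodes it discloses in step $i$. By the stopping rule of the other player, each of them is lucky with probability at most $8p$. At most $2n+1$ nodes are disclosed, so a lucky node exists with probability at most $24pn=0.06$.

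With probability at least $0.9$, therefore, neither player reaches $|F|=n$ and no node is lucky. In that case every open non-root node disclosed in step $i$ has an open parent that was disclosed in an earlier step. By induction its depth is at most $i-1$. ∎

Call a scheduler *order-oblivious* if its serial order depends only on the injections and its coins. Deriving the order from a coloring of the conflict graph is an example.

**Theorem 1 (Latency limits).** *Consider two shards at distance $d$, under either append rule. There are absolute constants $c,C>0$ with the following property. Suppose a scheduler with bandwidth $B\ge1$ has latency $L$ at rate $\rho$ and burstiness $1$, for all conditions computable from states of at most $(2BL)^C$ bits. Then:*

1. *$L\log_2(2BL)\ge c\rho d^2$.*
2. *If the scheduler is order-oblivious, then $\log_2(2BL)\ge c\rho d$.*

*Proof.* Clearly $L\ge d$. If $\rho L<2$, both claims hold with $c\le1/2$. Otherwise let $m$ be the largest power of two with $m\le\rho L$. For $j=1,\dots,m$, inject transaction $j$ in round $\lceil j/\rho\rceil$, with both shards as destinations.

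We choose the two initial states independently at random, as described below. By averaging, we can fix the scheduler's coins so that all transactions finish by round $3L$ with probability at least $3/4$. When they do, shard 1 knows the committed sequence.

Cut these rounds into $R=\lceil3L/d\rceil\le4L/d$ blocks of length $d$. A message cannot arrive in the block in which it was sent. The execution is thus a protocol with $R$ simultaneous steps and, after padding, at most $M=8BL$ bits per player. Take $n$ and $p$ from Lemma 1, so that $\ln(1/p)=O(\log(2BL))$.

**(Part 1)** Let $\ell=\lceil\sqrt{m\ln(1/p)}\rceil$. The nodes are the sequences of distinct transactions whose length is a multiple of $\ell$. The parent of a node is obtained by deleting its last $\ell$ entries. Let $\Sigma=\{1,\dots,m\}^\ell$.

Each shard stores a uniformly random polynomial of degree less than $n$ over a binary field large enough to encode the nodes and the labels. The label of a node consists of the first $\ell\log_2m$ bits of the polynomial's value there. Any $n$ labels are independent and uniform, and the state has size polynomial in $BL$.

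After the commits $h$, a shard looks up its label of the longest node that is a prefix of $h$. It refuses exactly the transactions that occur in this label. Accordingly, let $\Gamma_u$ consist of the labels that contain none of the last $\ell$ entries of $u$. Its density is $(1-\ell/m)^\ell\le p$.

Suppose all transactions finish, and let $J$ be the depth of the longest node that is a prefix of the committed sequence. This node is open. Fewer than $(J+1)\ell$ transactions commit, and each aborted transaction occurs in one of the $2(J+1)$ labels on the path to the node. Hence $m\le3(J+1)\ell$.

Since $3/4>1/10$, Lemma 1 gives a finishing execution with $J\le R$. Therefore
$$m\le3(R+1)\ell\le30\,\frac Ld\sqrt{m\ln(1/p)}.$$
Together with $m>\rho L/2$, this proves part 1.

**(Part 2)** Let $\ell=\lceil32\ln(1/p)\rceil$. Each shard accepts $T$ after $h$ according to its own random bit $\beta(h,T)$. These bits are uniform and $n2^\ell$-wise independent. As above, they can be generated from a state of size polynomial in $BL$.

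With the coins fixed, the serial order is fixed. Cut it into groups of $\ell$ transactions. A node of depth $j$ is a pattern of commits and aborts on the first $j$ groups, with at least $\ell/8$ commits in each group. Its label lists the $2^\ell-1$ bits that could be consulted in the next group. Different nodes use disjoint sets of bits. The test $\Gamma_u$ requires acceptance of every transaction that $u$ commits in its last group, so its density is at most $2^{-\ell/8}\le p$.

The true execution consults $m\le n$ distinct bits at each shard, so the transactions commit independently with probability $1/4$. By the Chernoff bound, some complete group has fewer than $\ell/8$ commits with probability at most $me^{-\ell/32}\le Lp<1/100$.

Thus shard 1 can name an open node of depth $\lfloor m/\ell\rfloor$ with probability greater than $1/10$. Lemma 1 gives $m<(R+1)\ell\le5L\ell/d$, and so $\rho d<10\ell$. ∎

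## 5 Basic Batch Procedure

By Theorem 1, a scheduler with constant rate and polynomial latency must let the states influence the order. Algorithm 1 does so by moving refused transactions forward.

> **Algorithm 1: Basic Batch Procedure**
>
> Repeat until no transaction is pending:
>
> 1. The leader orders the pending transactions uniformly at random. Each shard evaluates its own transactions in this order, assuming that all earlier ones commit, and reports its first refusal.
> 2. The leader commits the prefix before the earliest refusal, or everything if there is none.
> 3. Each shard reports all pending transactions that it refuses in its new state. The leader aborts them, placing them directly after the prefix.

Every transaction in the prefix is accepted by all its destinations. Aborts change no state, so every abort is justified at its place in the order.

### 5.1 Analysis for Algorithm 1

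**Theorem 2 (Basic procedure).** *Algorithm 1 resolves any $N$ transactions in $O(\sqrt N)$ expected exchanges.*

*Proof.* Consider an iteration with $n$ pending transactions, and let $\ell=\lceil\sqrt n/2\rceil$. If the first $i$ transactions are accepted, let $Z_i$ be the set of remaining transactions that some destination refuses after them.

Fewer than $\ell$ transactions are resolved only if, for some $i<\ell$, we have $|Z_i|<\ell$ and transaction $i+1$ lies in $Z_i$. That transaction is uniform among the $n-i$ remaining ones. Since $n\ge4(\ell-1)^2+1$, the probability is at most
$$\frac{\ell(\ell-1)}{n-\ell+1}\le\frac12.$$
Otherwise $\sqrt n$ drops by at least $1/4$. Each iteration uses $O(1)$ exchanges. ∎

## 6 Scalable Batch Procedure

A batch of congestion $m$ may contain $sm$ transactions, so Theorem 2 can lose a factor $\sqrt s$ even when $k=2$. We now remove this factor. Set
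$$\lambda=\ln(100sm),\qquad\theta=4\lambda,\qquad K=\lceil\lambda(\kappa m)^{2/3}\rceil.$$
We assume $m\ge\kappa^2\lambda^6$, which gives $K\lambda\le2m$ and $K\le m$. Transactions with more than $\kappa$ destinations are resolved first, by Algorithm 1. In Sections 6.1 and 6.2, each pending transaction has at most $\kappa$ destinations.

### 6.1 Classification of Shards

Each shard measures how quickly it could be steered into a state where it refuses $K$ transactions.

Let $E_v$ be the set of pending transactions with destination $v$, and let $Y\subseteq E_v$. A *$Y$-history* is a sequence $h$ of distinct members of $Y$ that $v$ accepts one after another, starting from its current state. The members of $Y$ outside $h$ split into the set $\mathrm{Yes}(h)$ that $v$ accepts after $h$ and the set $\mathrm{No}(h)$ that it refuses.

Define $\phi=\phi_{v,Y}$ on $Y$-histories by backward induction. If $|\mathrm{No}(h)|\ge K$, put $\phi(h)=0$. Otherwise put
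$$\phi(h)=\min\Bigl\{\theta,\ \min_{S\subseteq\mathrm{Yes}(h),\ |S|\ge K}\Bigl(\frac K{|S|}+\max_{T\in S}\phi(hT)\Bigr)\Bigr\},\tag{1}$$
where an empty minimum is infinite. In this second case $\phi(h)>0$. The term $K/|S|$ is the expected wait for a member of $S$ when each transaction arrives at rate $1/K$.

There are three types of shards.

- A shard is *small* if $|E_v|<8\kappa K$. We then put $Y_v=E_v$.
- Any other shard is *cold* if some $Y_v\subseteq E_v$ satisfies $|E_v\setminus Y_v|\le|E_v|/(4\kappa)$ and $\phi_{v,Y_v}(\emptyset)=\theta$.
- The remaining shards are *hot*.

A cold shard can avoid mass refusals by postponing a few transactions. A hot shard can bring about a mass refusal even after losing any $1/(4\kappa)$ fraction of its transactions.

### 6.2 The Procedure

> **Algorithm 2: Scalable Batch Procedure**
>
> 1. Resolve the transactions with more than $\kappa$ destinations by Algorithm 1.
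> 2. While the number $N$ of pending transactions exceeds $m$:
>    - Each shard reports its type, and each cold shard reports $Y_v$.
>    - If at most $N/(4m)$ shards are hot, run a *bulk phase*. Otherwise run a *clearing phase*.
> 3. Resolve the remaining transactions by Algorithm 1.

**Bulk phase.** A transaction is *eligible* if it has no hot destination and belongs to $Y_v$ for each of its destinations $v$. The leader gives every eligible $T$ an independent exponential time $t_T$ of rate $1/K$. Those with $t_T\le1$ are the *arrivals*, and each shard is told the order of its own arrivals.

For a sequence $h$ of eligible transactions at $v$, define the *veto set* $Z_v(h)$ as follows.

- If $v$ is small and $h$ is a $Y_v$-history, then $Z_v(h)=\mathrm{No}(h)$.
- If $v$ is cold and $h$ is a $Y_v$-history with $\phi(h)>0$, then $Z_v(h)=\mathrm{No}(h)\cup G_v(h)$. The *guard set* $G_v(h)$ consists of the $K-1$ members $T$ of $\mathrm{Yes}(h)$ with the smallest $\phi(hT)$, or all members if there are fewer. Ties are broken by identifier.
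- In all other cases $Z_v(h)$ is empty.

Always $|Z_v(h)|\le8\kappa K$.

The *reference run* scans the arrivals in order. It *admits* an arrival if no destination vetoes it, given the arrivals admitted earlier. The run is *sound* if no cold shard reaches $\phi=0$. In a sound run, every admitted transaction is accepted by all its destinations.

The leader computes this run by iteration. Let $A^0$ be the set of all arrivals, and let $h_v^i(t)$ be the sequence of members of $A^i$ that arrive at $v$ before time $t$. One exchange computes
$$A^{i+1}=\{T\in A^0:\ T\notin Z_v(h_v^i(t_T))\text{ for every destination }v\text{ of }T\}.$$
By induction on the arrival order, a fixed point is the admitted set of the reference run.

Let $r=\lceil120\kappa^2+2\lambda\rceil$. If $A^{r+1}=A^r$ and the shards report that the run is sound, the leader commits the admitted transactions. It also aborts every arrival that a destination refuses at its turn, and it uses the arrival order as the serial order. The other arrivals stay pending. If either check fails, the phase changes nothing.

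**Clearing phase.** Let $\ell=\theta m/K$. The phase has four steps.

1. Each hot shard becomes *active* independently with probability $\pi=1/(40\kappa^3\ell)$. An active shard $v$ gives each $T\in E_v$ an independent Poisson clock of rate $1/K$ on $[0,4\theta]$. Its *footprint* consists of $v$ and the destinations of all transactions whose clocks ring. It reports these transactions to the leader.
2. The leader sends $v$ the set $Y'_v$ of members of $E_v$ that have no destination in the footprint of another active shard. If $|E_v\setminus Y'_v|>|E_v|/(4\kappa)$, then $v$ gives up. Otherwise $\phi_{v,Y'_v}(\emptyset)<\theta$, because $v$ is hot.
3. Using $\phi=\phi_{v,Y'_v}$, shard $v$ builds a *plan* locally. At the current sequence $h$ it takes a minimizing set $S$ in (1) and appends the next member of $S$ whose clock rings. It stops when $\phi=0$ or the clocks run out.
4. The destinations of the members of $Y'_v$ evaluate the prefixes of the plan. The leader finds the shortest prefix that is accepted throughout and after which at least $K/(4\theta)$ remaining members of $Y'_v$ are refused by some destination. If there is one, it commits the prefix and aborts those members.

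A plan changes only shards in its own footprint. Hence no destination of a member of $Y'_v$ is changed by another plan, and the plans can be serialized in any order. The sets $Y'_v$ are also pairwise disjoint, since every active shard lies in its own footprint.

### 6.3 Analysis for Algorithm 2

**Lemma 2.** *In a bulk phase, $A^{r+1}\ne A^r$ with probability at most $1/(10^4m)$.*

*Proof.* Let $i\ge1$ and $T\in A^{i+1}\triangle A^i$. Some destination $v$ vetoes $T$ under exactly one of $A^i$ and $A^{i-1}$. Thus $T$ belongs to $U_v^i(t_T)$, where
$$U_v^i(t)=Z_v(h_v^i(t))\cup Z_v(h_v^{i-1}(t)).$$
Moreover, some earlier arrival at $v$ belongs to $A^i\triangle A^{i-1}$.

Call $T_0,\dots,T_j$ a *chain* if the arrival times increase and, for each $1\le i\le j$, we have $T_i\in U_v^i(t_{T_i})$ for some destination $v$ of $T_{i-1}$. If $A^{r+1}\ne A^r$, the previous paragraph yields a chain with $j=r$.

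Whether an arrival belongs to $A^i$ depends only on the arrivals up to it. So $U_v^i(t)$ is determined by the arrivals before $t$. At every moment, a chain therefore has at most $16\kappa^2K$ possible extensions, all determined by the past, and each arrives at rate at most $1/K$.

Let $f_j(t)$ be the expected number of chains $T_0,\dots,T_j$ completed by time $t$. Then $f_0\le N$ and
$$f_j(t)\le16\kappa^2\int_0^tf_{j-1}(u)\,du.$$
Since $r\ge16e^2\kappa^2$, $r\ge2\lambda$ and $N\le sm$,
$$f_r(1)\le\frac{N(16\kappa^2)^r}{r!}\le Ne^{-r}\le\frac1{10^4m}.\qquad∎$$

**Lemma 3.** *The reference run fails to be sound with probability at most $1/(10^4m)$.*

*Proof.* Fix a cold shard and a history $h$ with $\phi(h)>0$. List $\mathrm{Yes}(h)$ as $T_1,T_2,\dots$ by increasing $\phi(hT)$. Only the $T_j$ with $j\ge K$ can be admitted next. Taking $S=\{T_1,\dots,T_j\}$ in (1) gives
$$\phi(h)-\phi(hT_j)\le K/j\le1.$$
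This holds whatever the other shards do.

Let $D(t)$ be the sum of the decreases of $\phi$ up to time $t$, stopped when $\phi$ reaches $0$. Conditioned on the past, $e^{D}$ grows in expectation at rate at most
$$e^D\sum_{j=K}^m\frac{e^{K/j}-1}{K}\le e^D\sum_{j=K}^m\frac2j\le2\lambda e^D.$$
Hence $\mathbb E\,e^{D(1)}\le e^{2\lambda}$. Reaching $\phi=0$ requires $D(1)\ge\theta=4\lambda$, which has probability at most $e^{-2\lambda}$. A union bound over the shards completes the proof. ∎

**Lemma 4.** *A bulk phase uses $O(\kappa^2+\lambda)$ exchanges. In expectation, it resolves at least $N/(10K)$ transactions and has depth $O(\kappa m/K)$.*

*Proof.* Hot shards exclude at most $N/4$ transactions. Cold shards exclude at most $\sum_v|E_v|/(4\kappa)\le N/4$. The expected number of arrivals is therefore at least $(N/2)(1-e^{-1/K})\ge N/(4K)$.

Each cold shard has $|E_v|\ge8\kappa K$, so there are at most $N/(8K)$ of them. At any time their guard sets contain at most $N/8$ transactions in total. In the reference run, the expected number of transactions that arrive while in a guard set is thus at most $N/(8K)$.

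Every other arrival is resolved unless the phase is discarded. By Lemmas 2 and 3, the expected number resolved is at least
$$\frac N{8K}-\frac{2N}{10^4m}\ge\frac N{10K}.$$

A transaction shares a destination with at most $\kappa m$ others. Counting as in Lemma 2, the depth exceeds $j$ with probability at most $N(\kappa m/K)^j/j!$. Its expectation is $O(\kappa m/K+\lambda)$, and $\lambda\le2m/K$. ∎

**Lemma 5.** *A clearing phase uses $O(1)$ exchanges and has depth at most $\ell$. In expectation, it resolves $\Omega(N/(\kappa^{5/3}m^{2/3}))$ transactions.*

*Proof.* Fix an active shard $v$. Any shard $w$ has at most $m$ transactions, and each of them receives a clock from at most $\kappa$ shards. So $w$ lies in the footprint of an active shard other than $v$ with probability at most
$$\pi(1+\kappa m\cdot4\theta/K)\le5\kappa\ell\pi.$$
It follows that $\mathbb E|E_v\setminus Y'_v|\le5\kappa^2\ell\pi|E_v|=|E_v|/(8\kappa)$. Hence $v$ gives up with probability at most $1/2$.

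Condition on the coins of the other shards, and suppose $v$ does not give up. This fixes $Y'_v$ and leaves the clocks of $v$ unconditioned. For the analysis, let those clocks run forever, and let $S_1,S_2,\dots$ be the sets used by the plan. Step $i$ lowers $\phi$ by at least $K/|S_i|$, so on every outcome
$$\sum_i\frac K{|S_i|}<\theta.\tag{2}$$

We bound two bad events.

- *The plan takes too long.* Step $i$ has conditional expected duration $K/|S_i|$. By (2) and Markov's inequality, the total exceeds $4\theta$ with probability at most $1/4$.
- *A transaction of the plan is refused too early.* Given the earlier ones, the $i$th transaction is uniform in $S_i$. If the prefix so far is accepted and fewer than $K/(4\theta)$ remaining members of $Y'_v$ are refused after it, this transaction is refused with probability at most $K/(4\theta|S_i|)$. By (2), the total probability is at most $1/4$.

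If neither event occurs, the prefix sought in step 4 exists. Indeed, if no shorter prefix qualifies, the whole plan is accepted, and at its end $v$ alone refuses at least $K$ transactions.

More than $N/(4m)$ shards are hot and the sets $Y'_v$ are disjoint. The expected number of aborts is therefore at least
$$\frac N{4m}\cdot\pi\cdot\frac14\cdot\frac K{4\theta}=\Omega\Bigl(\frac{NK^2}{\kappa^3m^2\lambda^2}\Bigr)=\Omega\Bigl(\frac N{\kappa^{5/3}m^{2/3}}\Bigr).$$

Finally, (2) and $|S_i|\le m$ show that a plan has length at most $\ell$. Different plans share no destination, so this bounds the depth. ∎

**Theorem 3 (Scalable procedure).** *Let $\lambda=\ln(100sm)$ and $m\ge\kappa^2\lambda^6$. For arbitrary conditions, Algorithm 2 resolves any batch of congestion $m$ in $O(\kappa^{8/3}m^{2/3}\lambda^3)$ expected exchanges, with expected depth $O(\kappa m\log s)$. Each message consists of $O(m^2)$ transaction identifiers and flags.*

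*Proof.* Step 1 is nontrivial only if $\kappa\ge\sqrt s$, and then it handles at most $sm/\kappa\le\kappa m$ transactions. Step 3 handles at most $m$. By Theorem 2, these steps use $O(\sqrt{\kappa m})$ expected exchanges, and they add depth $O(\kappa m)$.

In step 2, let $N_t$ be the number of pending transactions before phase $t$. Then $m<N_t\le sm$. Applying $1-y\le\ln(1/y)$ to every phase but the last gives
$$\sum_t\frac{N_t-N_{t+1}}{N_t}\le1+\ln s.$$
Take expectations and apply Lemmas 4 and 5. The expected number of bulk phases is $O(K\log s)$, and that of clearing phases is $O(\kappa^{5/3}m^{2/3}\log s)$. Multiplying by the cost of each phase gives the bound on exchanges.

Depth is subadditive over phases. Since $\ell\le4m^{1/3}\kappa^{-2/3}$, each kind of phase contributes $O(\kappa m\log s)$ in expectation.

The longest message lists the refusals of one shard after each prefix of its part of a plan. ∎

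## 7 Fully Distributed Scheduler

### 7.1 Clusters and Batches

We use two published results.

- *Sparse covers* [4, 13], also used in [1]. For any metric on $s$ points and any $d$, there are $H=O(\log s)$ partitions into clusters of diameter $O(d\log s)$ such that every ball of radius $d$ lies inside some cluster.
- *The Beck–Fiala theorem* [6]. If every element lies in at most $k$ sets, the elements can be two-colored in polynomial time so that the two color counts in each set differ by less than $2k$.

Each cluster has a leader. A transaction is assigned to a fixed cluster that contains the ball of radius $d$ around its home shard.

By repeated halving, for any power of two $q$, a batch of congestion $M$ splits into $q$ batches of congestion at most $M/q+2k$.

### 7.2 Scheduling Algorithm

Fix a batch procedure that, at congestion $m$, uses at most $R$ exchanges and has depth at most $W$, both in expectation. Let $q\ge1$ be the least power of two with $q\ge4b/m$.

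Time is divided into *periods*. A period has $H$ *slots*, one for each partition. An *epoch* consists of $2q$ periods.

> **Algorithm 3: Fully Distributed Scheduler**
>
> 1. The destinations of the transactions injected in epoch $j$ report their identifiers to the leaders of their clusters. Each leader splits its transactions into $q$ batches and adds them to a first-in first-out queue at the start of epoch $j+2$.
> 2. In the slot of its partition, each leader makes one *attempt* on its oldest batch, running the batch procedure for at most $20R$ exchanges.
> 3. The attempt *succeeds* if the batch is resolved and, with lock-step appends, its depth is at most $20W$. The outcomes then become final. Otherwise they are discarded and the batch stays in the queue.
> 4. With lock-step appends, the commits are appended in the last $20W$ rounds of the slot. With independent appends, each shard appends its final commits in serial order, one per round, while later slots proceed.

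A slot is long enough for all these steps, so a period has length
$$P=O(Rd\log^2s),\qquad\text{or}\qquad P=O(Rd\log^2s+W\log s)\ \text{ with lock-step appends}.$$
An epoch has length $\tau=2qP=O(P+bP/m)$, which is enough to deliver the subtransactions and the reports.

Clusters that work in the same slot are disjoint, and every attempt starts from the state after all final commits. Concatenating the serial orders of the successful attempts, slot by slot, shows that every execution is serializable.

### 7.3 Analysis for Algorithm 3

**Lemma 6.** *If $\rho<1$, $m\ge8k$ and $P\le m/(4\rho)$, then Algorithm 3 has latency*
$$O\Bigl((\tau+b)\log\frac{2s}{1-\rho}\Bigr).$$

*Proof.* Each batch has congestion at most $(\rho\tau+b)/q+2k\le m$. By Markov's inequality, each attempt fails with probability at most $1/10$, conditioned on the past.

Fix a cluster, and suppose a batch is still queued $g$ epochs after entering. Going back to the last epoch that ended with an empty queue gives $n\ge g$ consecutive epochs in which the queue was never empty. In these epochs $qn$ batches entered and $2qn$ attempts were made, so more than $qn$ attempts failed. For a given $n$, this has probability at most $2^{2qn}10^{-qn}\le(2/5)^n$. The sum over $n\ge g$ is at most $2(2/5)^g$.

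Let $\delta(T)$ be the time from the injection of $T$ to the end of its successful slot. There are at most $sH$ clusters, so for every epoch and every $y\ge0$,
$$\Pr[\delta(T)>y\text{ for some }T\text{ injected in that epoch}]\le2sH(2/5)^{y/\tau-3}.\tag{3}$$

With lock-step appends, or if $T$ aborts, the delay of $T$ is at most $\delta(T)$. Otherwise let $T$ be injected in round $t$ and appended at a destination $v$ in round $f$. Let $u<f$ be the last round in which $v$ appended nothing.

The $f-u$ transactions appended since then became final no earlier than $u$ and no later than $T$ did. Let $T_0$ be the one injected first, in round $t_0\le t$. Then
$$u\le t_0+\delta(T_0)\qquad\text{and}\qquad f-u\le\rho(t+\delta(T)-t_0+1)+b.$$
Adding these inequalities gives
$$f-t\le\delta(T_0)+\delta(T)-(1-\rho)(t-t_0)+b+1.\tag{4}$$

Now fix an interval $[t_1,t_1+L)$ and put $y=xL/3$. Consider the event that every transaction $T'$ injected in a round $t'<t_1+L$ satisfies
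$$\delta(T')\le y+(1-\rho)\max\{0,t_1-t'\}.$$
On this event, (4) shows that every transaction of the interval has delay at most $2y+b+1$. Summing (3) over the epochs, the event fails with probability
$$O\Bigl(sH\Bigl(\frac L\tau+\frac1{1-\rho}\Bigr)(2/5)^{xL/(3\tau)}\Bigr).$$
Take $L=\lceil C(\tau+b)\log(2s/(1-\rho))\rceil$ for a large constant $C$. Then $2y+b+1\le xL$, and the failure probability is at most $2^{-x}$. ∎

**Theorem 4 (Stability without state transfer).** *In the model of Section 3, for every metric and arbitrary conditions, Algorithm 3 is stable in each of the following cases.*

1. *With independent appends and Algorithm 2, for every $\rho<1$. The latency is $\tilde O(\kappa^8d^3+b)$.*
2. *With lock-step appends and Algorithm 2, for $\rho\le c/(\kappa\log^2s)$, where $c>0$ is an absolute constant. The latency is $\tilde O(\kappa^6d^3+\kappa b)$.*
3. *With independent appends and Algorithm 1, for every $\rho<1$. The latency is $O\bigl((sd^2\log^4s+b)\log\frac{2s}{1-\rho}\bigr)$.*

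*The bandwidth does not depend on the size of the states. It is polynomial in $\kappa,d,b,\log s$ in cases 1 and 2, and in $s,d,b$ in case 3. In case 3, local computation is polynomial if executing a subtransaction counts as one step.*

*Proof.* We choose $m$ and apply Lemma 6. Let $C$ be a large constant. In cases 1 and 2, the choices below give $\lambda=O(\log(2sd)+\log C)$, and so $m\ge\kappa^2\lambda^6$. In all cases $m\ge8k$, because $k\le\min\{\kappa^2,s\}$.

**(Case 1)** Take $m=\lceil C\kappa^8d^3\log^{15}(2sd)\rceil$. By Theorem 3,
$$\frac Pm=O\Bigl(\frac{d\kappa^{8/3}\lambda^3\log^2s}{m^{1/3}}\Bigr)=O\Bigl(\frac{\log^3C}{C^{1/3}}\Bigr).$$
Hence $P\le m/4$ and $\tau=O(m+b)$.

**(Case 2)** Take $m=\lceil C\kappa^5d^3\log^9(2sd)\rceil$. Theorem 3 gives $Rd=O(\kappa m)$ and $W=O(\kappa m\log s)$. Thus $P=O(\kappa m\log^2s)$, which is at most $m/(4\rho)$ when $c$ is small enough. Also $\tau=O(\kappa(m+b)\log^2s)$.

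**(Case 3)** Take $m=\lceil Csd^2\log^4s\rceil$. Theorem 2 gives $R=O(\sqrt{sm})$, so $P\le m/4$ and $\tau=O(m+b)$.

In every case a message contains $O(m^2+\tau+b)$ identifiers, flags and round offsets. Identifiers need only be distinct within an epoch, so each item has logarithmic length. ∎

## 8 Discussion and Conclusions

In the model studied here, the distance between shards need not limit throughput, even when no state moves and no transaction is aborted without cause. Distance must instead be paid for in latency. At a constant rate and polynomial bandwidth, this latency is exponential in $d$ if the order ignores the state, and polynomial if the order may depend on it.

For a constant number of shards, Theorems 1 and 4 determine the dependence on $d$ up to a logarithmic factor. For many shards they leave a gap between $d^2$ and $d^3$. A batch procedure with $\sqrt m\cdot\mathrm{poly}(\kappa,\log(sm))$ exchanges would close it. We also do not know whether the bound of Theorem 3 can be achieved with polynomial local computation or without randomness.

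Our schedulers use the full freedom of serializability. They place a transaction where its condition fails, even if it would have committed elsewhere, and they make no promise about the number of commits. Theorem 1 shows that some freedom in the order is necessary. How much fairness is compatible with a distance-independent rate remains open.
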